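# The sharp worst-case rate of the Mann iteration for the best-response operator of a zero-sum game

Claude

*Autonomous unpublished manuscript*

MSC 2010 Classifications: Primary 47J25, 91A26; Secondary 47H04, 68Q25.

Keywords and phrases: Set-valued operators, Mann iteration, Fictitious play, Zero-sum games, Rate of convergence.

**Abstract** Let $T$ be the set-valued best-response operator of a two-player zero-sum game with at most $m$ pure strategies per player and payoffs in $[-1,1]$. The Mann iteration

$$x_{t+1}=\frac{t}{t+1}\,x_t+\frac1{t+1}\,u_t,\qquad u_t\in Tx_t,\tag{0.1}$$

is known as fictitious play. We determine its worst-case error up to absolute constants, for all large $m$ and all $m\le t\le\exp(m^{1/8})$: the duality gap has order $(\log m/\log t)^{3/2}$. The upper bound holds for all $m,t\ge2$, all starting points and all selections. The lower bound is attained in a symmetric game, from a prescribed pure starting point, at each of the first $t$ iterates, and with a unique best response at every step. Hence, for large $m$ and $m^{-1/6}\le\varepsilon\le\varepsilon_0$ with $\varepsilon_0$ an absolute constant, the worst-case number of steps needed for accuracy $\varepsilon$ is $m^{\Theta(\varepsilon^{-2/3})}$.

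## 1 Introduction

Let $K$ be a closed convex subset of a Hilbert space and $T:K\to2^K$. Sow [16] approximates fixed points of $T$ that minimize a convex function $F$ by the scheme

$$y_t=\theta_tx_t+(1-\theta_t)u_t,\quad u_t\in T\circ J^F_\lambda x_t,\qquad x_{t+1}=\alpha_tf(x_t)+(1-\alpha_t)y_t. \tag{1.1}$$

His strong convergence theorem assumes that $T$ is quasi-nonexpansive, that $Tp=\{p\}$ at every fixed point, and that $I-T\circ J_\lambda^F$ is demiclosed. His first motivation comes from games. Kakutani's theorem gives an equilibrium, but it does not say how the players can reach one. We study this question for the operator that actually arises in a zero-sum game.

**Game Theory.** Let $A\in[-1,1]^{m_1\times m_2}$, and let $K=\Delta_{m_1}\times\Delta_{m_2}$ be the product of the simplices of mixed strategies. For $x=(y,w)\in K$ put

$$Tx=\operatorname*{argmax}_{y'\in\Delta_{m_1}}\langle y',Aw\rangle\times\operatorname*{argmin}_{w'\in\Delta_{m_2}}\langle y,Aw'\rangle,\qquad \operatorname{gap}(x)=\max_i(Aw)_i-\min_j(A^{\top}y)_j .$$

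The fixed points of $T$ are the equilibria, and they are exactly the zeros of the nonnegative function $\operatorname{gap}$.

This operator is not covered by [16]. In matching pennies, for example, $Tp=K$ at the equilibrium $p$, while $Tx$ is a single vertex for some $x$ arbitrarily close to $p$. So both quasi-nonexpansiveness and the condition $Tp=\{p\}$ fail. Nevertheless the Mann step [13] of (1.1) still works. Taking $F=0$, $\alpha_t=0$ and $\theta_t=t/(t+1)$ gives (0.1), the fictitious play of Brown [6].

**Theorem 1.1** (Robinson [14], Shapiro [15]). *For every fixed matrix $A$ with $m_1,m_2\ge2$, fictitious play satisfies $\operatorname{gap}(x_t)=O(t^{-1/(m_1+m_2-2)})$.*

Karlin [10] conjectured the rate $t^{-1/2}$. Daskalakis and Pan [8] refuted this by breaking ties adversarially in the identity matrix, for which lexicographic tie-breaking does give Karlin's rate [1]. Wang [17] found a game with rate $\Omega(t^{-1/3})$ and no ties after the first step. Abernethy, Lazarsfeld and Wibisono [2] then obtained arbitrarily slow polynomial rates. See also [5] for the time needed before an equilibrium action is played, and [9] for convergence in monotone variational inequalities.

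The rates just quoted concern a fixed game as $t\to\infty$. For a prescribed accuracy, Theorem 1.1 gives a number of steps that is exponential in the size of the game. This leaves two questions.

**Q1**: How many steps does (0.1) need, as a joint function of the accuracy and the number of strategies?

**Q2**: Does the answer improve when best responses are unique?

We answer both in the range stated in the abstract. The number of steps is $m^{\Theta(\varepsilon^{-2/3})}$, and uniqueness of best responses does not change this order.

The exponent has a simple explanation. Put $k=\log t/\log m$. At a typical time scale, the empirical distribution of play gains entropy of order at most $1/k$. The strategies that drop out of use at that scale therefore have total weight $O(1/k)$, and they fall behind at speed $O(k^{-1/2})$. The gap is controlled by the product of these quantities. The lower bound constructs a game in which both estimates are attained together.

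Several ingredients have earlier sources. Attention to strategies that have not been best responses recently goes back to Robinson [14], and the symmetrization we use goes back to von Neumann [7]. The entropy increment argument is a standard device. Lemma 2.3 is a discrete Kashin representation (compare [12]) built on the four-wise independent family of [3]. Our removal of ties uses Bennett's idea of computing and then uncomputing [4]. Wang [17] used an extra strategy to install initial scores; Lemma 3.5 does this with bounded payoffs.

## 2 Preliminaries

The letters $C,c$ denote positive absolute constants that may change from line to line. The norm $\|\cdot\|$ is Euclidean, and $\mathcal H$ is Shannon entropy. A function $a:\Sigma\times\Sigma\to\mathbb R$ is *skew* if $a(p,q)=-a(q,p)$.

**Lemma 2.1.** *Let $\mu,\nu$ be probability vectors and $\bar\mu=(\mu+\nu)/2$. Then*

$$\|\mu-\nu\|_1\le2\|\sqrt\mu-\sqrt\nu\|,\qquad \|\sqrt\mu-\sqrt{\bar\mu}\|^2\le2\mathcal H(\bar\mu)-\mathcal H(\mu)-\mathcal H(\nu).$$

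*Proof.* The first inequality follows from Cauchy–Schwarz. The right side of the second is the sum of the relative entropies of $\mu$ and $\nu$ with respect to $\bar\mu$. Apply $\log x\ge2(1-x^{-1/2})$ to each. □

**Lemma 2.2** (Weil; see [11, Theorem 5.38]). *If $P$ is a polynomial of odd degree $d$ over $\mathbb F_{2^\nu}$, then $\big|\sum_x(-1)^{\operatorname{Tr}P(x)}\big|\le(d-1)2^{\nu/2}$.*

**Lemma 2.3.** *Let $k=2^\nu-1\ge7$, let $J\ge60k^4$ be an integer, and put $L=\lfloor J/(4\sqrt k)\rfloor$. There are lists $q_1,\dots,q_J$ and $q'_1,\dots,q'_J$ in $\{-1,0,1\}^k$ with the following properties.*

(a) *$|\langle q_i,q'_j\rangle|\le5\sqrt k$ for all $i,j$.*

(b) *Given $\phi\in\{-1,1\}^k$, put $r_1=L\phi$. Let $s_i\in\{-1,0,1\}$ minimize $\|r_i-sq_i\|$, and put $r_{i+1}=r_i-s_iq_i$. Then each minimizer is unique, and $\sum_is_iq_i=L\phi$. The same holds for the second list.*

*Proof.* Index the coordinates by the nonzero $x\in\mathbb F_{2^\nu}$. Consider the two families

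$$\big((-1)^{\operatorname{Tr}(ax+bx^3)}\big)_x,\qquad \big((-1)^{\operatorname{Tr}(ax+bx^3+x^5)}\big)_x,\qquad a,b\in\mathbb F_{2^\nu}.$$

Each has $\kappa=(k+1)^2$ members. By Lemma 2.2, inner products between the two families have modulus at most $4\sqrt{k+1}+1\le5\sqrt k$.

A nonempty set of at most four nonzero field elements cannot satisfy $\sum x=\sum x^3=0$. Indeed, its first four power sums would then vanish, contradicting the Vandermonde determinant. Thus each family has four-wise independent coordinates. Over either family, $\langle r,q\rangle$ has second moment $\|r\|^2$ and fourth moment at most $3\|r\|^4$. By Hölder's inequality, the mean of $|\langle r,q\rangle|$ is at least $\|r\|/\sqrt3$.

Form each list from $\lceil2L\sqrt k/\kappa\rceil$ passes through its family, followed by $20\kappa k$ copies of each coordinate vector. This takes at most $J$ places. Fill the remaining places with the first coordinate vector. Property (a) follows. The minimizers in (b) are unique because $\|q_i\|^2$ is odd and $\langle r_i,q_i\rangle$ is an integer.

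The norm of the residual never increases. Suppose a pass starts at $r$ with $\|r\|\ge20\kappa k$. During the pass, $\|r_i-r\|\le\kappa\sqrt k$, and step $i$ lowers the squared norm by at least $2|\langle r_i,q_i\rangle|-k$. The whole pass therefore lowers it by at least

$$\kappa\big(2\|r\|/\sqrt3-2\kappa k-k\big)\ge\kappa\|r\|.$$

So the norm falls by at least $\kappa/2$. After all the passes, the residual is an integer vector of norm at most $20\kappa k$. The coordinate vectors then reduce it to zero. □

## 3 Main Result

**Algorithm 3.1. Step 0.** Choose $x_1\in K$ and let $t:=1$.

**Step 1.** Choose any $u_t\in Tx_t$ and compute $x_{t+1}$ by (0.1). Update $t:=t+1$ and repeat Step 1.

### The upper estimate

**Theorem 3.2.** *Let $m\ge2$, $m_1,m_2\le m$ and $A\in[-1,1]^{m_1\times m_2}$. Every sequence generated by Algorithm 3.1 satisfies*

$$\operatorname{gap}(x_t)\le C\Big(\frac{\log m}{\log t}\Big)^{3/2}\qquad(t\ge2).$$

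*Proof.* Let $\Sigma$ be the set of pairs of pure strategies, with the skew function

$$a((i,j),(i',j'))=\tfrac12(A_{ij'}-A_{i'j}).$$

Let $z_0$ be the product distribution on $\Sigma$ given by $x_1$. For $t\ge1$, let $z_t$ be the product distribution given by $u_t$. Put

$$S_t=\sum_{s<t}z_s,\qquad U_t=aS_t,\qquad E_t=\max_pU_t(p),\qquad s_t(p)=E_t-U_t(p)\ge0.$$

Then $E_t=\frac t2\operatorname{gap}(x_t)$ for $t\ge1$. From now on we use only that $a$ is skew, that $|a|\le1$, and that $z_t$ is supported on the maximizers of $U_t$. We prove

$$E_t\le Ct\Big(\frac{\log(2|\Sigma|)}{\log t}\Big)^{3/2}.\tag{3.1}$$

Since $E_{t+1}\ge\langle z_t,U_{t+1}\rangle=E_t$, the increments of $E_t$ lie in $[0,1]$. For $1\le r\le t$ define

$$\mu_{t,r}=\frac{S_t-S_{t-r}}r,\qquad e_{t,r}=\frac{E_t-E_{t-r}}r,$$

and, for $l\ge1$,

$$\omega_l(t)=\big\|\sqrt{\mu_{t,2^l}}-\sqrt{\mu_{t,2^{l-1}}}\big\|,\qquad \vartheta_l(t)=2^{-l}\max_{0\le r\le2^l}\|S_t-S_{t-r}-r\mu_{t,2^l}\|_1 .$$

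**Step 1. An estimate at a single time.** Let $t\ge2^{n+1}$ and write $e_l=e_{t,2^l}$. We claim that

$$\sum_{L=1}^ne_L^{2/3}\le C\Big(1+\sum_{l=1}^{n+1}\big(\omega_l(t)^2+\vartheta_l(t)^2\big)\Big).\tag{3.2}$$

Fix $L\le n$ and put $\mu=\mu_{t,2^L}$. Skewness gives $\langle\mu,U_t\rangle=\langle\mu,U_{t-2^L}\rangle\le E_{t-2^L}$. Hence

$$2^Le_L\le\sum_p\mu(p)s_t(p).\tag{3.3}$$

For $p$ in the support of $\mu$, let $r\le2^L$ be the least positive integer with $z_{t-r}(p)>0$. Put $l=\lceil\log_2r\rceil$. Since $s_{t-r}(p)=0$, we have $s_t(p)\le2r\le2^{l+1}$. We also have

$$\begin{aligned}s_t(p)&\le s_t(p)-2s_{t-r}(p)+s_{t-2r}(p)\\&\le E_t-E_{t-r}+\|S_t-2S_{t-r}+S_{t-2r}\|_1\le2^l(e_l+6\vartheta_{l+1}).\end{aligned}$$

If $l\ge1$, then $\mu_{t,2^{l-1}}(p)=0$. So the total $\mu$-weight of the strategies with this value of $l$ is at most

$$\big\|\sqrt\mu-\sqrt{\mu_{t,2^{l-1}}}\big\|^2\le D_{l,L}^2,\qquad D_{l,L}:=\omega_l+\dots+\omega_L.$$

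Thus (3.3) yields

$$e_L\le2^{1-L}+\sum_{l=1}^L2^{l-L}D_{l,L}^2\min\{2,\ e_l+6\vartheta_{l+1}\}.\tag{3.4}$$

By Cauchy–Schwarz, $D_{l,L}^2\le(L-l+1)\sum_{i=l}^L\omega_i^2$. Consequently

$$\sum_{1\le l\le L\le n}2^{-2(L-l)/3}D_{l,L}^2\le C\sum_{i=1}^n\omega_i^2.$$

The first entry of the minimum in (3.4) now gives

$$\sum_Le_L^2\le\sum_Le_L\le C\Big(1+\sum_i\omega_i^2\Big).$$

Next use the second entry. Raise (3.4) to the subadditive power $2/3$, apply $D^{4/3}y^{2/3}\le D^2+y^2$, and sum over $L$. Together with the last two displays, this proves (3.2).

**Step 2. Averaging in time.** Let $2^{n+1}\le R\le t_1$, and let $I$ be the set of integers in $[t_1-R+2^{n+1},t_1]$. We claim that

$$\sum_{t\in I}\sum_{L=1}^ne_{t,2^L}^{2/3}\le CR\log(2|\Sigma|).\tag{3.5}$$

Extend the sequence $z_{t_1-R},\dots,z_{t_1-1}$ periodically. For $t\in I$, this does not change the right side of (3.2). Let $\|\cdot\|_*$ denote the root mean square over a period, and let $h_l$ be the mean of $\mathcal H(\mu_{t,2^l})$ over a period.

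The vector $\mu_{t,2^l}$ is the midpoint of $\mu_{t,2^{l-1}}$ and $\mu_{t-2^{l-1},2^{l-1}}$. Lemma 2.1 gives $\|\omega_l\|_*^2\le2(h_l-h_{l-1})$, so

$$\sum_l\|\omega_l\|_*^2\le2\log|\Sigma|.$$

To estimate $\vartheta_l$, interpolate $r\mapsto S_t-S_{t-r}$ linearly at the multiples of $2^i$ in $[0,2^l]$. By Lemma 2.1, the interpolants of orders $i-1$ and $i$ differ in $\ell_1$ by at most $2^i\max_{0\le v<2^{l-i}}\omega_i(t-v2^i)$. Sum over $i$, and bound each maximum by the square root of the sum of squares. This gives

$$\|\vartheta_l\|_*\le\sum_{i=1}^l2^{-(l-i)/2}\|\omega_i\|_* .$$

Young's convolution inequality gives $\sum_l\|\vartheta_l\|_*^2\le12\sum_i\|\omega_i\|_*^2$. Summing (3.2) over $I$ proves (3.5).

**Step 3. Choice of a window.** Fix a horizon. Among all pairs $2\le R\le t_1$ within it, choose one that maximizes $e_{t_1,R}(\log_2R)^{3/2}$. Denote the maximum by $\Phi$ and put $e=e_{t_1,R}$.

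If $e\le8/\sqrt R$, then $\Phi\le C$. Otherwise $R>64$; take $n=\lfloor\frac12\log_2R\rfloor$. For $n/2\le L\le n$ and $t\in I$, maximality gives $e_{t,2^L}\le8^{3/2}e$. Also,

$$\sum_{t\in I}e_{t,2^L}\ge eR-3\sqrt R\ge eR/2,$$

because all but at most $3\sqrt R$ increments of $E$ in the window receive weight one in this sum. The left side of (3.5) is therefore at least $c\,nR\,e^{2/3}$.

It follows that $\Phi\le C(\log(2|\Sigma|))^{3/2}$. Applying this bound to the pair $R=t_1=t$ proves (3.1). Finally, $|\Sigma|\le m^2$. □

### The lower estimate

**Theorem 3.3.** *Let $k=2^\nu-1\ge7$ and let $\beta\ge1$ be an integer. There are a skew matrix $A$ with entries in $[-1,1]$ and order at most $Ck^7144^\beta$, and a pure starting point $x_1$, such that for every $1\le t\le2^{\beta k}$,*

$$Tx_t\ \text{is a single pair of pure strategies},\qquad \operatorname{gap}(x_t)\ge ck^{-3/2}.$$

We first allow payoffs of size $Ck^{3/2}$ and make the largest cumulative payoff grow at a fixed positive speed. We rescale at the end.

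**Definition 3.4.** Let $b$ be skew on a finite set $\Sigma$, let $W:\Sigma\to(-\infty,0]$, and let $\zeta_0,\dots,\zeta_{\ell-1}\in\Sigma$. Define the *scores* $U_t=W+\sum_{s<t}b(\cdot,\zeta_s)$. These data form an *$(\varepsilon,\gamma)$-stage* of length $\ell$ if:

(i) $\max U_t\le\varepsilon t+\gamma$ for $0\le t\le\ell$;

(ii) for $0\le t<\ell$, the strategy $\zeta_t$ is the unique maximizer of $U_t$, and $U_t(\zeta_t)\ge\varepsilon t-\gamma$.

An *$(\varepsilon,\gamma)$-run* is defined in the same way, except that $W=0$, uniqueness is not required at $t=0$, and $\zeta_0$ must occur only once in the sequence.

**Lemma 3.5.** *Take an $(\varepsilon,\gamma)$-run of length $\ell$, where $4\gamma\ell<\varepsilon$. On a disjoint set take an $(\varepsilon,\gamma)$-stage of length $\ell'$ satisfying*

$$\sum_{s<t}|W(\zeta_s)|\le\varepsilon\ell t\qquad(0\le t\le\ell').$$

*The two skew functions have a common skew extension for which the concatenated sequence is an $(\varepsilon,4\gamma)$-run. The new entries have modulus at most $3\varepsilon+\|W\|_\infty/\ell$.*

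*Proof.* Let $\xi_0$ be the first strategy of the run. For a new strategy $p$ and an old strategy $\xi$, set

$$a(p,\xi)=-a(\xi,p)=\varepsilon\,\mathbf 1_{\xi\ne\xi_0}+\frac{\varepsilon+3\gamma+W(p)}\ell .$$

At times $1\le t<\ell$, every new strategy has score at most

$$\varepsilon t-\varepsilon/\ell+3\gamma<\varepsilon t-\gamma.$$

So the old run is undisturbed. At time $\ell$, the new scores equal $\varepsilon\ell+3\gamma+W$.

Since $a(\xi,p)\le|W(p)|/\ell$, after $t$ further steps every old strategy has score at most $\varepsilon(\ell+t)+\gamma$. For $t<\ell'$, the strategy $\zeta_t$ has score at least $\varepsilon(\ell+t)+2\gamma$ and is the unique best new strategy. All scores are at most $\varepsilon(\ell+t)+4\gamma$ for $t\le\ell'$. □

The main construction is the next lemma. With $k,\beta$ as in Theorem 3.3, put

$$J=60(k-1)k^4\beta,\qquad n=2(6J+\beta k+1),\qquad \varepsilon_*=\frac{J^2}{2n^2}.$$

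Thus $12J\le n\le14J$ and $1/392\le\varepsilon_*\le1/288$.

**Lemma 3.6.** *Let $N$ be a power of two with $k^2\le N\le2^{\beta k}$, and let $\gamma>0$. There is an $(\varepsilon_*,\gamma)$-stage of length $n(N-1)$ with*

$$|\Sigma|\le36^\beta n,\qquad |b|\le Ck^{3/2},\qquad \|W\|_\infty\le CknN,\qquad \sum_{s<t}|W(\zeta_s)|\le CnNt.$$

*Proof.* Play will proceed in cycles of $n$ steps. In cycle $j$, each strategy played carries $O(\beta)$ bits of information about $j$.

**Step 1. The kernels.** Let $d_r(i)$ be the $r$th binary digit of $i$, starting at $r=0$. Define functions of a pair of integers $(i,j)$ by

$$\delta_r=\mathbf 1_{d_r(i)\ne d_r(j)},\qquad \tau_r=\sin\Big(\frac\pi2\big(\lfloor i/2^r\rfloor-\lfloor j/2^r\rfloor\big)\Big).$$

Call the digits $d_{Bk},d_{Bk+1}$, for $0\le B\le\beta$, the *markers*. The last two markers vanish on $[0,N)$. Sums over $B$ below run over $0\le B<\beta$ unless indicated otherwise. Put

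$$M_B=\prod_{B<B'\le\beta}(1-\delta_{B'k}),\qquad \Lambda_B=M_{B+1}\delta_{Bk},$$

$$R=2\sum_BM_B\tau_{Bk},\qquad \Psi=M_0\big(\delta_0\delta_1-\tfrac14\big).$$

These functions depend only on the markers. The function $R$ is skew, while $M_B,\Lambda_B,\Psi$ are symmetric. By considering the largest $B$ with $\delta_{Bk}=1$, we see that

$$\sum_B\Lambda_B\le2,\qquad |R|\le2.\tag{3.6}$$

A *record* consists of the markers of some integer in $[0,N)$, together with vectors $f^B,g^B\in\mathbb R^k$ for $0\le B<\beta$. We identify an integer $j\in[0,N)$ with the record having its markers and

$$f^B_\rho=(-1)^{d_{Bk+\rho}(j)},\qquad g^B_\rho=(-1)^{d_{Bk+\rho}(j)+d_{Bk+\rho-1}(j)}\qquad(1\le\rho\le k).$$

Let $X,Y$ be records with vectors $f,g$ and $\tilde f,\tilde g$, respectively. Suppressing the superscript $B$, define for $2\le\rho\le k$

$$G_\rho(X,Y)=\tfrac12\sum_B\Lambda_B\big(f_{\rho-1}\tilde f_{\rho-1}-f_\rho\tilde f_\rho+f_\rho\tilde g_\rho-g_\rho\tilde f_\rho\big).$$

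Telescoping gives $\sum_{\rho=2}^kG_\rho=P+Q$, where

$$P=\tfrac12\sum_B\Lambda_B(f_1\tilde f_1-f_k\tilde f_k),\qquad Q=\tfrac12\sum_B\Lambda_B\sum_{\rho=2}^k(f_\rho\tilde g_\rho-g_\rho\tilde f_\rho).$$

Here $P$ is symmetric and $Q$ is skew.

For integers $i,j\in[0,N)$, these definitions give

$$G_\rho=\sum_BM_{B+1}\delta_{Bk}(\delta_{r+1}-\delta_r+\tau_r),\qquad r=Bk+\rho-1,\tag{3.7}$$

and $-P=\sum_B\Lambda_B(\delta_{Bk+1}-\delta_{(B+1)k})$. Put $w_B=\delta_{(B-1)k}(1-\delta_{(B-1)k+1})$ for $B\ge1$. Checking the two values of $\delta_{(B+1)k}$ shows that

$$\Lambda_B(\delta_{Bk+1}-\delta_{(B+1)k})=M_B\delta_{Bk}\delta_{Bk+1}-M_{B+1}\delta_{(B+1)k}w_{B+1}.$$

Also $\delta_{\beta k}=0$ and $\sum_{1\le B<\beta}M_B\delta_{Bk}=1-M_0$. Hence

$$-P=\tfrac14+\Psi+\sum_{1\le B<\beta}M_B\delta_{Bk}\big(\delta_{Bk+1}-w_B-\tfrac14\big).\tag{3.8}$$

The constant $\frac14$ in (3.8) will make the scores grow.

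**Step 2. Their partial sums.** Put $Z^\pm=-P+R\pm\Psi-\frac14$. By (3.7) and (3.8), each of the kernels $G_\rho,Z^+,Z^-$ is a sum of terms $Mh$. Each term has a *level* $r$ such that $M\in\{0,1\}$ depends only on digits above $r+1$, while $h$ depends only on digits up to $r+1$.

Fix $i<N$. The function $h(i,\cdot)$ has period $2^{r+2}$. Divide a period into four cells of length $2^r$, beginning with a *home cell*, on which digits $r$ and $r+1$ agree with those of $i$. We check that the partial sums of $h(i,\cdot)$, taken from the start of a home cell, are nonpositive and return to zero after a period.

- In $G_\rho$, we have $h=\delta_{Bk}(\delta_{r+1}-\delta_r+\tau_r)$. The bracket takes the values $(0,-2,1,1)$ or $(0,-1,1,0)$ on the four cells. The factor $\delta_{Bk}$ equals one on exactly half of each cell.

- In $Z^\pm$, at level $r=Bk>0$, we have $h=\delta_r(\delta_{r+1}-w_B-\frac14)+2\tau_r$. This vanishes on the first and third cells, is negative on the second, and is positive on the fourth. The mean of $w_B$ on each cell is $\frac14$, and $\delta_{r+1}=1$ on exactly one of the second and fourth cells. So the total is zero.

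- At level zero in $Z^-$, we have $h=2\tau_0$, with values $(0,-2,0,2)$.

- At level zero in $Z^+$, we have $h=2\tau_0+2\delta_0\delta_1-\frac12$. Its values are $(-\frac12,-\frac52,-\frac12,\frac72)$ or $(-\frac12,-\frac12,-\frac12,\frac32)$.

For each term, let $\Pi$ be the periodic function with $\Pi(j+1)-\Pi(j)=h(i,j)$ that vanishes at the start of a home cell. Then $\Pi\le0$, and $\Pi=0$ throughout the home cells. Moreover,

$$|\Pi(0)|\le16\cdot2^r,\qquad \Pi(0)=0\ \text{ if }2^r\ge N.\tag{3.9}$$

The factor $M(i,\cdot)$ is constant on each aligned period. Therefore $\Pi(0)+\sum_{l<j}(Mh)(i,l)$ equals $\Pi(j)$ if $M(i,j)=1$, and equals $\Pi(0)$ otherwise.

For $Z\in\{G_\rho,Z^+,Z^-\}$, let $Z_0(i)$ be the sum of the numbers $\Pi(0)$ over the terms of $Z$. We obtain

$$Z_0(i)+\sum_{l<j}Z(i,l)\le0\quad(0\le j\le N),\qquad\text{with equality if }i=j.\tag{3.10}$$

In addition,

$$G_\rho(j,j)=Z^-(j,j)=0.\tag{3.11}$$

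**Step 3. Variables and payoffs.** We introduce $6J$ variables, divided into a *row side* and a *column side*. Each variable has a finite set of *labels*, and an *intended label* for each cycle $j\in[0,N)$. Each side has the following variables.

- There are $J$ *timers*, with $J/(k-1)$ of each type $\rho\in\{2,\dots,k\}$. A label lists the markers and the digits $d_{Bk+\rho-1},d_{Bk+\rho}$, for $B<\beta$, of some integer $i<N$. The intended label corresponds to $i=j$.

- There are $J$ *banks*. A label lists the markers of some $i<N$. The intended label again corresponds to $i=j$.

- There are $J$ *messengers*. A label of messenger $v$ consists of the markers of some $i<N$ and numbers $s^B,\tilde s^B\in\{-1,0,1\}$ for $B<\beta$. It represents the record
$$f^B=\lambda s^Bq_v,\qquad g^B=\lambda\tilde s^Bq_v,\qquad \lambda=J/L\le5\sqrt k.$$
Here $L$ and $q_v$ come from Lemma 2.3, and the column side uses $q'_v$ instead. The intended label has the markers of $j$. Its coefficients are those given by Lemma 2.3(b) for the vectors $f^B,g^B$ of $j$.

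Each variable has at most $36^\beta$ labels. On either side, the intended messenger records all have the markers of $j$, and their vectors average exactly to those of $j$.

For a row label $X$ and a column label $Y$, define $b_0(X,Y)=-b_0(Y,X)$ by the following table. Put $b_0=0$ within each side.

| $X$ \ $Y$ | timer of type $\rho$ | messenger | bank |
|---|---|---|---|
| timer of type $\rho$ | $0$ | $(k-1)G_\rho(X,Y)$ | $0$ |
| messenger | $-(k-1)G_\rho(Y,X)$ | $-Q(X,Y)$ | $P(X,Y)$ |
| bank | $0$ | $-P(X,Y)$ | $(R+\Psi)(X,Y)$ |

Each entry uses only data contained in the two labels. By (3.6) and Lemma 2.3(a),

$$|b_0|\le C\big(k\lambda+\lambda^2\sqrt k\big)\le Ck^{3/2}.$$

Once the markers are fixed, $G_\rho,P,Q$ are linear in the vectors of each record. We can thus compute the total payoff of any label against the intended labels of the opposite side in cycle $j$:

| Label | Total payoff |
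|---|---|
| timer of type $\rho$, with label from $i$ | $J(k-1)G_\rho(i,j)$ |
| row bank, with label from $i$ | $J\big(\frac14+Z^+(i,j)\big)$ |
| column bank, with label from $i$ | $J\big(\frac14+Z^-(i,j)\big)$ |
| any messenger label | $0$ |

For a row messenger $X$, the last line follows from

$$-\sum_\rho G_\rho(j,X)-Q(X,j)+P(X,j)=0.$$

For a column messenger $Y$, it follows from $\sum_\rho G_\rho(j,Y)-Q(j,Y)-P(j,Y)=0$.

Give timers the initial scores $J(k-1)(G_\rho)_0(i)$, banks the initial scores $JZ^\pm_0(i)$, and messengers the initial score zero. These numbers depend only on the label; call them $W_0$. By (3.9),

$$\|W_0\|_\infty\le16kJN,\qquad \sum_{\text{variables}}\ \max_{\text{labels}}|W_0|\le64J^2N.\tag{3.12}$$

In each cycle, play the intended labels of the whole row side, and then those of the column side. Put $v=J/4$ for a bank and $v=0$ for every other variable. By (3.10) and (3.11):

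$(*)$ *When a variable has its turn in cycle $j$, its intended label has maximal score among its labels. This score is $vj$ on the row side and $v(j+1)$ on the column side.*

**Step 4. Removing ties within a variable.** Add one variable with a single label, and $\beta k$ variables whose intended labels are the digits of $j$. These have zero $b_0$-payoffs and zero $W_0$. Order all $S=n/2$ variables as follows:

1. the variable with a single label;
2. the digits, from most to least significant;
3. the row timers, banks and messengers;
4. the column timers, banks and messengers.

Let $y_i(j)$ be the intended label of variable $i$. It is the unique maximizer, over the labels $X$ of that variable, of a function of the form

$$F_i(X,j)=\varphi_i(X)+j\psi_i(X)+\sum_{h<i}\varphi_{ih}(X,y_h(j)).\tag{3.13}$$

For digit $r$, take

$$X\Big(j+\tfrac12-2^r-\sum_{r'>r}2^{r'}d_{r'}(j)\Big).$$

For a timer or bank, take minus the number of digits in which $X$ disagrees with the digit variables.

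For messenger $v$, use the same penalty for its markers. For each of its coefficients $s$, add $2s\langle r_v,q_v\rangle-s^2\|q_v\|^2$, where $r_v$ is the corresponding residual in Lemma 2.3(b) and $q'_v$ replaces $q_v$ on the column side. This has the form (3.13). Indeed, $r_v$ is linear in earlier messengers' coefficients and in the coordinates of $f^B$ or $g^B$, and each such coordinate is a function of one earlier timer or bank label.

A cycle now consists of the $n$ *positions*

$$1,2,\dots,S,\ S',\dots,2',1'.$$

Position $i'$ has a disjoint copy of the labels of variable $i$, with the same intended label. Its $b_0$-payoffs, its $W_0$ and its $v$ are zero. Let $\Sigma$ be the disjoint union of the label sets of all positions.

Fix a small $\eta>0$. For $X$ at position $i$ or $i'$, and for $h<i$, set

$$b_1(X,Y)=\begin{cases}\eta^i\varphi_{ih}(X,Y),&Y\text{ at position }h,\\ -\eta^i\varphi_{ih}(X,Y)+\mathbf 1_{h=1}\,\eta^i\psi_i(X),&Y\text{ at position }h'.\end{cases}$$

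Extend $b_1$ by skewness, and set all remaining entries to zero. Give $X$ the additional initial score $\eta^i\varphi_i(X)$.

In each completed cycle, the $\varphi_{ih}$-contributions of $h$ and $h'$ cancel. At the turn of $i$ or $i'$ in cycle $j$, position $h<i$ has already been played in that cycle, and $h'$ has not. For $i>1$, the additional score of $X$ is therefore

$$\eta^iF_i(X,j)+O(\eta^{i+1}).$$

Here and below, constants in $O(\cdot)$ may depend on all parameters except $\eta$. There are only finitely many comparisons. So, for small $\eta$, statement $(*)$ shows that the intended label is the *unique* best label at its position whenever that position has its turn.

**Step 5. Enforcing the order of play.** Renumber the positions $0,\dots,n-1$, and let $v_p$ be the value of $v$ at position $p$. Position $p$ is played at times $t=jn+p$. For $X$ at position $p$ and $Y$ at position $p'$, put

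$$b_2(X,Y)=\frac{v_{p'}-v_p}{n}.$$

Over a full cycle, this gives $X$ the payoff $J^2/(2n)-v_p=\varepsilon_*n-v_p$. It does not affect comparisons within a position. Thus the score of the intended label at time $jn+p$ is $\varepsilon_*nj+O(\eta)$ plus a number depending only on $p$. By adding initial scores of modulus at most $3n$ that depend only on the position, we arrange that this score is

$$V_t=\varepsilon_*t+O(\eta).$$

For small $\eta$ we have $0<V_{t+1}-V_t<1$ and $|b_0+b_1+b_2|\le H$, where $H=Ck^{3/2}$. The function $b_0+b_1+b_2$ vanishes within each position.

Put $D=H+2$. Define $b_3(X,Y)$ to be $D$ if $p-p'$ is congruent modulo $n$ to one of $1,\dots,n/2-1$. Define it to be $-D$ if $p'-p$ is congruent to one of these numbers, and zero otherwise. Give position $p$ the further initial score $-D\operatorname{dist}(p,\{-1,0\})$, where distance is measured in $\mathbb Z/n\mathbb Z$. By induction on $t$, the score contributed by $b_3$ and this initial term is

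$$-D\operatorname{dist}(p,\{t-1,t\}).$$

Let $b=b_0+b_1+b_2+b_3$. Fix $n/2\le t\le nN-n/2$, and consider a label $X$ at a position $p\not\equiv t\pmod n$. Choose $t'\equiv p$ with $-n/2\le t'-t<n/2$. At time $t'$, its score without the $b_3$-term is at most $V_{t'}$.

If $t'>t$, its total score at time $t$ is at most

$$V_{t'}+(H-D)(t'-t)<V_t.$$

If $t'<t$, the payoff it received at step $t'$ was zero. Its total score at time $t$ is then at most

$$V_{t'}+(H-D)(t-t'-1)<V_t.$$

So the intended label is the unique maximizer over all of $\Sigma$, and its score is $V_t$.

Start the stage at time $n/2$, and let $W$ be the score at that time minus its maximum. For small $\eta$, this gives an $(\varepsilon_*,\gamma)$-stage of length $n(N-1)$. We have

$$|W|\le|W_0|+Ck^{3/2}n.$$

The first $n/2$ steps of the stage use primed positions, where $W_0=0$. For $t>n/2$, each position occurs at most $2t/n$ times among the first $t$ steps. The required bounds on $W$ now follow from (3.12) and $N\ge k^2$. □

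*Proof of Theorem 3.3.* By Lemma 3.6, there is an absolute constant $C_1\ge1$ such that its stage satisfies the summation condition of Lemma 3.5 whenever $\ell\ge C_1nN$.

A single strategy with $b=W=0$ is both a run and a stage of length one. Apply Lemma 3.5 repeatedly to such stages to obtain a run of length $\lceil2C_1nk^2\rceil$.

While the current length $\ell$ is at most $2^{\beta k}$, let $N$ be the largest power of two with $C_1nN\le\ell$. Then $k^2\le N\le2^{\beta k}$. Append the stage of Lemma 3.6. This multiplies the length by at least $1+1/(4C_1)$, so $O(\beta k)$ such stages suffice.

The lengths and the number of stages do not depend on the tolerance $\gamma$. We may therefore choose the initial tolerance so small that Lemma 3.5 applies every time and the final tolerance is below $\varepsilon_*/2$.

The resulting run has length greater than $2^{\beta k}$ and payoffs bounded by $C_2k^{3/2}$, with $C_2$ absolute. Its number of strategies is at most

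$$Cnk^2+C\beta k\,36^\beta n\le Ck^7144^\beta.$$

Divide the payoffs by $C_2k^{3/2}$ to obtain $A$, and start both players at the first strategy of the run. Since $A$ is skew, both players have the same unique best response at every step, namely the next strategy of the run. For $1\le t\le2^{\beta k}$,

$$\operatorname{gap}(x_t)=\frac{2\max U_t}{C_2k^{3/2}t}\ge\frac{\varepsilon_*}{C_2k^{3/2}}.\qquad\square$$

Combining the two theorems answers Q1 and Q2.

**Corollary 3.7.** *There are positive absolute constants $m_0,\varepsilon_0,c,C$ such that the following hold for $m\ge m_0$. Consider all zero-sum games with at most $m$ strategies per player and payoffs in $[-1,1]$, and all sequences generated by Algorithm 3.1.*

(i) *If $m\le t\le\exp(m^{1/8})$, then*

$$c\Big(\frac{\log m}{\log t}\Big)^{3/2}\le\sup\operatorname{gap}(x_t)\le C\Big(\frac{\log m}{\log t}\Big)^{3/2}.$$

(ii) *If $m^{-1/6}\le\varepsilon\le\varepsilon_0$, every sequence satisfies $\operatorname{gap}(x_t)\le\varepsilon$ for all $t\ge m^{C\varepsilon^{-2/3}}$. Some sequence satisfies $\operatorname{gap}(x_t)>\varepsilon$ for all $t\le m^{c\varepsilon^{-2/3}}$.*

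*Both lower bounds hold in symmetric games, from a pure starting point, at every step up to the stated time, and with unique best responses throughout.*

*Proof.* The upper bounds follow from Theorem 3.2. For the lower bounds, take $\beta=\lfloor(\log m)/50\rfloor$, with the natural logarithm. If $m$ is large and $k\le m^{1/8}$, the game in Theorem 3.3 has at most $m$ strategies.

For (i), choose the least $k=2^\nu-1\ge7$ with $2^{\beta k}\ge t$. Then $k\le C\log t/\log m$, which is at most $m^{1/8}$ for large $m$.

For (ii), choose the largest $k=2^\nu-1$ for which the lower bound in Theorem 3.3 exceeds $\varepsilon$. For small $\varepsilon_0$ we have $k\ge7$ and $c\varepsilon^{-2/3}\le k\le C\varepsilon^{-2/3}\le Cm^{1/9}$. □

## 4 Application

The upper estimate also applies to games with more than two players, when payoffs come from pairwise zero-sum encounters. Let each of $n$ players have at most $m\ge2$ pure strategies. Suppose that player $i$ has payoff

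$$g_i(x)=\sum_{l\ne i}\langle x^i,A^{il}x^l\rangle,\qquad A^{li}=-(A^{il})^\top,$$

and that $|g_i|\le1$. Let $T$ be the product of the players' best-response operators, as in [16, Section 1].

**Theorem 4.1.** *Under these assumptions, every sequence generated by (0.1) satisfies*

$$\frac1n\sum_{i=1}^n\Big(\max_yg_i(y,x_t^{-i})-g_i(x_t)\Big)\le C\Big(\frac{n\log m}{\log t}\Big)^{3/2}\qquad(t\ge2).$$

*Proof.* On the set $\Sigma$ of pure profiles, put

$$a(p,q)=\frac1n\sum_ig_i(p^i,q^{-i}).$$

This function is skew and bounded by one. Define $z_t$ from product distributions as in the proof of Theorem 3.2. Since the payoffs are sums of pairwise terms,

$$U_t(p)=\frac tn\sum_ig_i(p^i,x_t^{-i}).$$

Thus $z_t$ is supported on the maximizers of $U_t$. Also $\sum_ig_i=0$, so the quantity to be estimated is $E_t/t$. Apply (3.1) with $|\Sigma|\le m^n$. □

We close with some remarks on the results.

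(1) Theorems 3.2 and 4.1 impose no continuity, quasi-nonexpansiveness or endpoint condition on $T$. They use the zero-sum structure and the weights in (0.1). We make no claim for other weights.

(2) For fixed accuracy, fictitious play needs only polynomially many steps in $m$. By Corollary 3.7(ii), however, no bound of the form $\phi(\varepsilon)m^{C}$ holds, whatever the function $\phi$. At accuracy $m^{-1/6}$, the process can need $\exp(cm^{1/9}\log m)$ steps without meeting a tie.

(3) The games in Theorem 3.3 have unique best responses, but some margins are very small, and the starting point is prescribed. The theorem makes no assertion about random games or all starting points. Sharpness is proved only in the ranges of Corollary 3.7. For a fixed game and $t\to\infty$, Theorem 1.1 is stronger than Theorem 3.2.
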